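# QUANTUM GLOBAL OPTIMIZATION UNDER WEAK LOCALIZATION: A SHORT PROOF BY REWINDING AND BISECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of Anonymous (2026), which bounds the query complexity of quantum annealing for a smooth non-convex function with a near-optimal point in a known ball. The proof covers the explicit and adaptive bounds, the refinement in terms of the initial mean energy, every valid spectral-gap parameter, and the computable choice of that parameter. Our adaptive rule measures whether the current state is the target Gibbs state, rewinds if it is not, and halves the temperature interval after a failure. Its cost follows from Jensen's inequality and two geometric series, with no overlap estimation, amplitude amplification, or cooling-schedule theorem. Counting grid cells replaces the comparison with a continuous Gibbs law, and coordinatewise paths give the gap bound.

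## 1 INTRODUCTION

Simulated annealing minimizes a non-convex function $f$ by sampling from $\pi_\beta\propto e^{-\beta f}$ at a large inverse temperature $\beta$. Its quantum version carries a coherent encoding of the uniform distribution to a coherent encoding of $\pi_\beta$ (Somma et al., 2008; Wocjan and Abeyesinghe, 2008). The cost depends on the number of intermediate temperatures and on the spectral gaps of the Markov chains used there.

**Weak localization.** Anonymous (2026), which we call the source paper, applies this method when a known ball contains a near-optimal point. Its chains are grid versions of the Metropolis-adjusted Langevin algorithm (MALA). Its main result, Theorem 13, finds an $\varepsilon$-global minimizer with
$$\widetilde O\Big((1+\beta\widehat D_R)\big/\sqrt{\underline\delta}\Big)\quad\text{or}\quad \widetilde O\Big(\big(1+\sqrt{\beta\widehat D_R}\big)\big/\sqrt{\underline\delta}\Big)$$
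queries, for an explicit or an adaptive schedule respectively. Here $\widehat D_R$ bounds the oscillation of $f$ on the ball, and $\underline\delta$ is any known lower bound on the gaps.

**From estimating overlaps to attempting steps.** The original proof first shows that a short schedule exists. It then searches for one by nondestructive amplitude estimation, compares the two schedules, and invokes a state-conversion theorem. These steps can all be dropped, because a step between any two temperatures can be attempted with at most two measurements on average, and a failed attempt returns the starting state. It suffices to bisect after each failure and count the failures.

**Contributions.** We prove the theorem with the same assumptions, chains, temperature grids, and value of $\beta$. The argument is shorter in three places.

1. *Annealing.* A three-line recursion gives both query bounds.
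2. *Spectral gap.* Ordering the coordinates suitably keeps a coordinatewise path inside the ball. No contraction map or count of lower-dimensional lattice sections is needed.
3. *Concentration.* We bound the Gibbs tail directly on the grid. No lifted density, boundary-shell estimate, or discretization error appears.

The proof uses no lemma of the source paper and quotes no annealing or quantum-walk theorem. Our adaptive rule differs from Algorithm 1 of the source paper. Appendix E, which the main proof does not need, recovers the guarantee for that algorithm too.

**Roadmap.** Section 3 fixes the model. Section 4 anneals with ideal measurements, and Section 5 implements them. Section 6 bounds the gap, and Section 7 gives the optimization result, Theorem 8. The proofs are in Appendices A–D.

## 2 RELATED WORK

**Adaptive annealing.** Štefankovič et al. (2009) construct cooling schedules of square-root length. Harrow and Wei (2020) find such schedules by nondestructive amplitude estimation and traverse them with the method of Wocjan and Abeyesinghe (2008). The source paper follows this route.

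**Eigenpath traversal.** Two papers are closest to our annealing argument. Boixo et al. (2010) use recursive bisection to traverse general eigenpaths with unknown overlaps. Their framework includes overlap detection, large-deviation cost bounds, and a tree analysis in terms of angular length and velocity. Chiang et al. (2014) bound the infidelity of successive Gibbs states by the temperature step times the drop in mean energy, and telescope this bound. Lemma 1 is a version of their estimate, proved here by Jensen's inequality.

Rewinding by alternating measurements comes from Marriott and Watrous (2005). It appears in annealing as "Zeno with rewind" (Lemieux et al., 2020), where it continues until the target is reached. We stop at whichever endpoint is reached first, so the expected cost is bounded independently of the overlap. Our contribution is to combine this stopping rule with bisection and count the failures level by level. Neither the ingredients nor the square-root rate is new.

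**Quantum walks and gap bounds.** Lemma 4 reproves the phase detection of Szegedy (2004) and Magniez et al. (2011), using the coin-controlled Metropolis walk of Lemieux et al. (2020) and Claudon et al. (2025). Proposition 6 uses canonical paths (Diaconis and Stroock, 1991) with the complementary-point encoding of Jerrum and Sinclair (1989). Restarting with growing budgets is also standard (Luby et al., 1993).

## 3 PROBLEM FORMULATION AND ASSUMPTIONS

Let $d\ge2$, $f:\mathbb R^d\to\mathbb R$, and $f^\star=\inf f$. We seek $\widehat x$ with $f(\widehat x)\le f^\star+\varepsilon$.

**Assumption 1** (Smoothness). *The gradient of $f$ exists and is $L$-Lipschitz, and a number $G_0\ge\|\nabla f(0)\|$ is given.*

**Assumption 2** (Weak localization). *We are given $R>0$ and $0\le\varepsilon_{\rm loc}<\varepsilon$ such that the minimum $f_R^\star$ of $f$ on the closed ball $\Omega=B(0,R)$ is at most $f^\star+\varepsilon_{\rm loc}$.*

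### 3.1 Basic bounds

Put
$$G_R=G_0+LR,\qquad \widehat D_R=2RG_R,\qquad \bar\varepsilon=\varepsilon-\varepsilon_{\rm loc},\qquad H=f-f_R^\star .$$
On $\Omega$ we have $\|\nabla f\|\le G_R$. Hence $f$ is $G_R$-Lipschitz there, and $0\le H\le\widehat D_R$. In Sections 4–6 we assume $G_R>0$.

### 3.2 Oracle and discretization model

**Queries.** We count coherent queries to $\mathcal O_f$ and $\mathcal O_{\nabla f}$, which return $f$ and $\nabla f$ at finite precisions chosen in advance. Operations independent of $f$ cost no queries. The gradient is rounded coordinatewise to the nearest multiple of $2^{-b}$, where $\sqrt d\,2^{-b-1}\le G_R$. The result $\widehat\nabla f$ therefore has norm at most $2G_R$ on $\Omega$.

**Computational grid.** Fix $h>0$ with $\sqrt d\,h\le R/(2d)$, and set
$$C_x=x+[0,h)^d,\qquad \Omega_h=\{x\in h\mathbb Z^d:C_x\subseteq\Omega\},\qquad N=|\Omega_h|.$$
The cells inside any ball of radius $\rho\ge\sqrt d\,h$ cover the concentric ball of radius $\rho-\sqrt d\,h$. If $v_d$ is the volume of the unit ball, their number $n$ thus satisfies
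$$v_d(\rho-\sqrt d\,h)^d\le nh^d\le v_d\rho^d. \tag{1}$$
Since $(1-\frac1{2d})^d\ge\frac12$, this gives $\frac12v_dR^d\le Nh^d\le v_dR^d$.

**Discrete Gibbs states.** For $\theta\ge0$, let $\pi_\theta\propto e^{-\theta H}$ be the Gibbs law on $\Omega_h$. Write $|\pi_\theta\rangle=\sum_x\sqrt{\pi_\theta(x)}|x\rangle$ and $\mu(\theta)=\mathbb E_{\pi_\theta}H$. The state $|\pi_0\rangle$ does not depend on $f$. For a target $\beta>0$, define the initial mean energy
$$A=A_{\beta,R}=\beta\mu(0)\le\beta\widehat D_R.$$

## 4 INVERSE-TEMPERATURE PATHS: REWINDING AND BISECTION

**Queried inverse temperatures.** Following the source paper, take $K=\lceil\beta\widehat D_R\rceil$ for the explicit schedule and $K=\lceil1+\beta\widehat D_R\rceil$ for the adaptive one. In both cases $A\le K$. Set
$$\beta_j=j\beta/K,\qquad \mathcal B=\{\beta_1,\dots,\beta_K\},\qquad |\psi_j\rangle=|\pi_{\beta_j}\rangle,\qquad \Pi_j=|\psi_j\rangle\langle\psi_j|.$$
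For $0\le i<j\le K$, define
$$p_{ij}=\langle\psi_i|\psi_j\rangle^2,\qquad a_{ij}=\tfrac12(\beta_j-\beta_i)\big(\mu(\beta_i)-\mu(\beta_j)\big).$$

**Lemma 1** (Telescoping overlap bound). *We have $p_{ij}\ge e^{-a_{ij}}$ and $a_{ij}\ge0$. For any family of intervals $[i,j]$ with disjoint interiors and lengths at most $w$,*
$$\sum a_{ij}\le \frac{wA}{2K}. \tag{2}$$

**Tests and attempts.** A *test at $j$* is the projective measurement $\{\Pi_j,I-\Pi_j\}$, with outcomes "yes" and "no". An *attempt on $[i,j]$* starts from $|\psi_i\rangle$ and performs tests at $j,i,j,i,\dots$ until the first "yes". It *succeeds* if that test was at $j$, and *fails* otherwise.

**Lemma 2** (Cost of an attempt). *An attempt uses at most two tests in expectation. With probability at least $p_{ij}$ it succeeds and leaves $|\psi_j\rangle$. Otherwise it leaves $|\psi_i\rangle$.*

> **Procedure** $\mathrm{Advance}(i,j)$, applied to $|\psi_i\rangle$
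>
> 1. If $i=j$, return.
> 2. Make an attempt on $[i,j]$. If it succeeds, return.
> 3. Put $k=\lfloor(i+j)/2\rfloor$. Run $\mathrm{Advance}(i,k)$ and then $\mathrm{Advance}(k,j)$.

When $j=i+1$, this repeats the attempt until it succeeds. The *explicit schedule* runs $\mathrm{Advance}(j-1,j)$ for $j=1,\dots,K$. The *adaptive schedule* runs $\mathrm{Advance}(0,K)$.

**Proposition 3** (Annealing cost). *Both schedules terminate almost surely and turn $|\pi_0\rangle$ into exactly $|\pi_\beta\rangle$. Their expected numbers of tests are at most*
$$T_{\rm exp}=2K+2,\qquad T_{\rm ad}=6+16\sqrt A .$$

The square root arises because depth $n$ of the recursion has at most $2^n$ intervals, while Eq. (2) allows only about $A2^{-n}$ failures among them.

## 5 QUANTUM MALA SAMPLING ON THE GRID

### 5.1 The discrete Metropolis chain

We use the chain of the source paper. For each $\theta\in\mathcal B$, a step size is given with
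$$\frac h{G_R}\le\eta_\theta\le\min\Big\{\frac{\theta R^2}{2d},\ \frac1{\theta G_R^2}\Big\}. \tag{3}$$
Put $\sigma_\theta^2=2\eta_\theta/\theta$ and $m_\theta(x)=h\cdot\mathrm{round}(-\eta_\theta\widehat\nabla f(x)/h)$. Then
$$\|m_\theta(x)/h\|_\infty\le r_\theta:=\big\lfloor\eta_\theta(G_R+2^{-b-1})/h+\tfrac12\big\rfloor .$$
Let $\nu_\theta(z)\propto e^{-\|z\|^2/(2\sigma_\theta^2)}$ be a probability law on $h\{-K_\theta,\dots,K_\theta\}^d$. Any integer cutoff $K_\theta\ge r_\theta+1$ is allowed, including that of the source paper.

The proposal and acceptance probabilities are
$$q(x,y)=\nu_\theta\big(y-x-m_\theta(x)\big),\qquad \alpha(x,y)=\min\Big\{1,\frac{\pi_\theta(y)q(y,x)}{\pi_\theta(x)q(x,y)}\Big\},$$
with $\alpha(x,y)=0$ if $y\notin\Omega_h$ or $q(x,y)=0$. The lazy chain has $P_\theta(x,y)=\frac12q(x,y)\alpha(x,y)$ for $y\ne x$, so
$$\pi_\theta(x)P_\theta(x,y)=\tfrac12\min\{\pi_\theta(x)q(x,y),\ \pi_\theta(y)q(y,x)\}. \tag{4}$$
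The right side is symmetric, so the chain is reversible. Write $\delta_\theta=1-\lambda_2(P_\theta)$. The algorithm receives any number $\underline\delta$ with
$$0<\underline\delta\le\min_{\theta\in\mathcal B}\delta_\theta. \tag{5}$$

### 5.2 Sampling guarantee

**Lemma 4** (Implementing a test). *For $0\le j\le K$ and $0<\kappa<\frac12$, the isometry*
$$v\mapsto \Pi_jv\otimes|1\rangle+(I-\Pi_j)v\otimes|0\rangle$$
*can be implemented to operator-norm error $\kappa$ with $O(\log(1/\kappa)/\sqrt{\underline\delta})$ queries.*

**Theorem 5** (Gibbs sampling). *Let $0<\zeta<\frac12$ and $\Lambda=\log(1/\zeta)\log(K/\zeta)$. Either schedule, run with restarts, outputs a point of $\Omega_h$ whose law is within total variation $\zeta$ of $\pi_\beta$. The worst-case query counts are*
$$C_{\rm exp}=O\Big(\frac{(1+\beta\widehat D_R)\,\Lambda}{\sqrt{\underline\delta}}\Big),\qquad C_{\rm ad}=O\Big(\frac{\big(1+\sqrt{\beta\widehat D_R}\big)\Lambda}{\sqrt{\underline\delta}}\Big). \tag{6}$$
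*On an event $\mathcal E$ of probability at least $1-\zeta$, the adaptive count is $O((1+\sqrt A)\Lambda/\sqrt{\underline\delta})$. The algorithm need not know $A$.*

## 6 SPECTRAL GAP LOWER BOUND

A value satisfying Eq. (5) can always be computed from the inputs.

**Proposition 6** (Explicit gap). *For every $\theta\in\mathcal B$ and $0<c_0\le\frac13$,*
$$\delta_\theta\ \ge\ e^{-9}3^{-d}\frac{h^2}{\sqrt d\,R^2}\Big(\frac h{4\sigma_\theta}\Big)^de^{-2\theta\widehat D_R}\ \ge\ e^{-9}\frac{h^2}{d^2R^2}\Big(\frac{c_0h\sqrt d}{4R}\Big)^de^{-2\beta\widehat D_R}=:\delta_\star. \tag{7}$$

Taking $c_0=10^{-3}$ gives the value in Proposition 12 of the source paper.

## 7 FROM GIBBS SAMPLING ON THE GRID TO GLOBAL OPTIMIZATION

**Parameter choices.** Fix $p_f\in(0,1)$. When $\widehat D_R>\bar\varepsilon$, take
$$\beta=\frac4{\bar\varepsilon}\Big[\log\frac2{p_f}+d\log\frac{8RG_R}{\bar\varepsilon}\Big],\qquad \sqrt d\,h\le\min\Big\{\frac R{2d},\ \frac{\bar\varepsilon}{4G_R}\Big\}. \tag{8}$$
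This is the $\beta$ of the source paper. That paper requires $\sqrt d\,h\le\frac{p_f}8\min\{R/(2d),\,1/(6\beta G_R)\}$, which implies our condition because $\beta\bar\varepsilon>1$. All of its admissible grids are therefore covered.

**Lemma 7** (Concentration on the grid). *If $\widehat D_R>\bar\varepsilon$ and Eq. (8) holds, then $\pi_\beta(H>\bar\varepsilon)\le p_f/2$.*

**Theorem 8** (Global optimization; Theorem 13 of Anonymous, 2026). *Suppose Assumptions 1 and 2 hold. When $\widehat D_R\le\bar\varepsilon$, every point of $\Omega$ is $\varepsilon$-optimal and no query is needed. When $\widehat D_R>\bar\varepsilon$, take parameters satisfying Eqs. (3), (5), and (8). Then each schedule outputs $\widehat x\in\Omega_h$ with*
$$\Pr[f(\widehat x)\le f^\star+\varepsilon]\ge1-p_f .$$
*The numbers of queries to each oracle are*
$$C_{\rm exp}=\widetilde O\Big(\frac{1+\beta\widehat D_R}{\sqrt{\underline\delta}}\Big),\qquad C_{\rm ad}=\widetilde O\Big(\frac{1+\sqrt{\beta\widehat D_R}}{\sqrt{\underline\delta}}\Big).$$
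*On an event $\mathcal E$ of probability at least $1-p_f/8$, the adaptive count is $\widetilde O((1+\sqrt{A_{\beta,R}})/\sqrt{\underline\delta})$. One may always take $\underline\delta=\delta_\star$. The factor hidden by $\widetilde O$ is $O(\log(8/p_f)\log(8K/p_f))$.*

**Why a general gap parameter matters.** For $\underline\delta=\delta_\star$ alone, classical random search already meets these query bounds. By Eq. (10) below, the best of $\lceil(8RG_R/\bar\varepsilon)^d\log(1/p_f)\rceil\le e^{\beta\bar\varepsilon/4}\le\delta_\star^{-1/2}$ uniform grid points suffices. That shortcut does not prove the theorem for larger valid $\underline\delta$, and we do not use it.

## A PROOFS FOR THE INVERSE-TEMPERATURE PATHS

*Proof of Lemma 1.* Put $s=\beta_i$ and $t=\beta_j$. The inner product $\langle\psi_i|\psi_j\rangle$ equals both $\mathbb E_{\pi_s}\sqrt{\pi_t/\pi_s}$ and $\mathbb E_{\pi_t}\sqrt{\pi_s/\pi_t}$. In the product of these two expressions the normalizing constants cancel. Jensen's inequality then gives
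$$p_{ij}=\mathbb E_{\pi_s}\big[e^{-(t-s)H/2}\big]\ \mathbb E_{\pi_t}\big[e^{(t-s)H/2}\big]\ge e^{-a_{ij}}.$$
Since $p_{ij}\le1$, we get $a_{ij}\ge0$, so $\mu(\beta_j)$ is nonincreasing in $j$. It is also nonnegative, so its drops over intervals with disjoint interiors sum to at most $\mu(0)$. Together with $\beta_j-\beta_i\le w\beta/K$, this proves Eq. (2). □

*Proof of Lemma 2.* The first test says "yes" with probability $p=p_{ij}$, so we may assume $p<1$. Both tests preserve the plane spanned by $|\psi_i\rangle$ and $|\psi_j\rangle$. After a "no", the state is the unit vector of this plane orthogonal to the state just tested. Its squared overlap with the other state is $1-p$. Every test after the first therefore says "yes" with probability $1-p$, and the expected number of tests is
$$1+(1-p)\cdot\frac1{1-p}=2.$$
A "yes" leaves the tested state, up to a global phase. □

*Proof of Proposition 3.* By Lemma 2, each attempt costs at most two tests in expectation, conditional on everything before it. It is enough to count attempts.

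*Unit intervals.* In either schedule, an interval $[i,i+1]$ is attempted only until its first success. By Eq. (2) with $w=1$, the numbers $a_{i,i+1}$ sum to at most $\frac12$. The expected total number of failures on unit intervals is thus at most
$$\sum_i\big(p_{i,i+1}^{-1}-1\big)\le\sum_i\big(e^{a_{i,i+1}}-1\big)\le2\sum_ia_{i,i+1}\le1 .$$
The explicit schedule has $K$ successes, so it makes at most $K+1$ attempts in expectation.

*Longer intervals.* The adaptive schedule takes its intervals of length at least $2$ from the fixed tree obtained by repeatedly bisecting $[0,K]$, and attempts each at most once. Depth $n$ has at most $2^n$ such intervals, with disjoint interiors. They occur only if $K/2^n>1$, so their lengths are at most $\lceil K/2^n\rceil\le2K/2^n$.

An attempt on $[i,j]$ fails with probability at most $1-p_{ij}\le a_{ij}$. By Eq. (2), the expected total number of failures on these intervals is at most
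$$\sum_{n\ge0}\min\{2^n,\ A2^{-n}\}\le\sum_{2^n\le\sqrt A}2^n+\sum_{2^n>\sqrt A}A2^{-n}\le4\sqrt A .$$

Each attempt except the first is called by a failed attempt, and each failure calls at most two. The adaptive schedule therefore makes at most $1+2(4\sqrt A+1)$ attempts in expectation.

Both expectations are finite, so both schedules terminate almost surely. By Lemma 2 and induction over the calls, $\mathrm{Advance}(i,j)$ returns with the state $|\psi_j\rangle$. □

## B PROOFS FOR QUANTUM MALA SAMPLING

*Proof of Lemma 4.* The projector $\Pi_0$ is independent of $f$ and needs no queries. Let $\theta=\beta_j$ with $j\ge1$.

*Step 1: the walk.* Use two position registers, each large enough to hold every proposal, and one coin qubit. For $x\in\Omega_h$, define
$$V|x\rangle=\sum_y\sqrt{q(x,y)}\,|x,y\rangle\Big(\sqrt{1-\alpha(x,y)/2}\,|0\rangle+\sqrt{\alpha(x,y)/2}\,|1\rangle\Big).$$
To implement $V$, prepare $\sum_z\sqrt{\nu_\theta(z)}|z\rangle$ and add $x+m_\theta(x)$ to it. Then compute $\alpha(x,y)$ from $f$ and $\widehat\nabla f$ at $x$ and $y$, rotate the coin, and uncompute. This takes $O(1)$ queries. Conjugating a reflection about the initialized subspace by this circuit gives $2VV^\dagger-I$.

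Let $S$ swap the two positions when the coin is $1$, and put $J=V^\dagger SV$. Its off-diagonal entries are $\sqrt{P_\theta(x,y)P_\theta(y,x)}$. Its diagonal entries are $1-\frac12\sum_{y\ne x}q(x,y)\alpha(x,y)=P_\theta(x,x)$. By reversibility,
$$J(x,y)=\sqrt{\pi_\theta(x)/\pi_\theta(y)}\,P_\theta(x,y).$$
So $J$ is symmetric, is similar to $P_\theta$, and fixes $|\psi_j\rangle$. Its other eigenvalues are at most $1-\underline\delta$.

The unitary $W=S(2VV^\dagger-I)$ satisfies $WV=SV$ and $W^\dagger V=2VJ-SV$. Hence
$$(W+W^\dagger)V=2VJ .$$
If $Jv=\lambda v$, then $Vv$ is a combination of eigenvectors of $W$ whose eigenvalues $\omega$ have real part $\lambda$. These satisfy $|1-\omega|^2=2(1-\lambda)$.

*Step 2: the test.* Let $n$ be the least power of two with $n\ge3/\sqrt{\underline\delta}$, and let $F=\frac1n\sum_{k=0}^{n-1}W^k$. For $\omega\ne1$ on the unit circle, $|\frac1n\sum_{k<n}\omega^k|\le2/(n|1-\omega|)$. Step 1 therefore gives
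$$FV|\psi_j\rangle=V|\psi_j\rangle,\qquad \|F^sVv\|\le2^{-s}\|v\|\quad\text{for }v\perp|\psi_j\rangle .$$

Apply $V$ to the input $v$. On each of $s$ fresh counters with $n$ values, apply Hadamards, apply $W^k$ controlled on the counter value $k$, and apply Hadamards again. The component in which all counters are zero is $F^sVv$. Flip an output qubit on this component, then undo all the preceding operations.

The input $|\psi_j\rangle$ is mapped exactly to $|\psi_j\rangle|1\rangle$. An input $v\perp|\psi_j\rangle$ is mapped to within $2^{1-s}\|v\|$ of $v\otimes|0\rangle$ with clean work registers. Taking $s=\lceil\log_2(4/\kappa)\rceil$ gives error at most $\kappa/2$ with $O(ns)$ queries.

*Step 3: precision.* The chain is already defined through the rounded gradient, and the two coin amplitudes are $\theta$-Lipschitz in $f(y)-f(x)$. We can therefore fix the precision of $\mathcal O_f$ and of the arithmetic in advance so that the $O(ns)$ circuit calls add total error at most $\kappa/2$. This requires no further queries. □

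*Proof of Theorem 5.* Let $T$ be the relevant bound of Proposition 3. Let $\overline T\ge T$ be the known number obtained by replacing $A$ with $\beta\widehat D_R$. Put $r=\lceil\log_2(2/\zeta)\rceil$.

Go through the budgets $1,2,4,\dots$, ending with the first that is at least $2\overline T$. For each budget, run the schedule $r$ times from a fresh $|\pi_0\rangle$, abandoning any run that needs more tests than the budget allows. As soon as a run finishes, measure the position and output it. If no run finishes, or the measured point is outside $\Omega_h$, output $0\in\Omega_h$. At most $8r\overline T$ tests are made in total.

Let $\mathcal E$ be the event that some run finishes within the first $8rT$ tests. Suppose first that the tests are ideal. At the first budget that is at least $2T$, each run finishes with probability at least $\frac12$, by Markov's inequality. Hence $\Pr(\mathcal E)\ge1-2^{-r}\ge1-\zeta/2$. Every finished run leaves exactly $|\pi_\beta\rangle$, so the output law is within $\zeta/2$ of $\pi_\beta$.

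Now implement each test by Lemma 4, with fresh work registers and $\kappa=\zeta/(16r\overline T)$. Record all outcomes coherently and control later operations on them. By the triangle inequality, the final state differs from the ideal one by at most $8r\overline T\kappa=\zeta/2$ in norm. The joint law of all outcomes therefore changes by at most $\zeta/2$ in total variation. This proves the sampling guarantee and $\Pr(\mathcal E)\ge1-\zeta$.

Since $\overline T=O(K)$, each test costs $O(\log(K/\zeta)/\sqrt{\underline\delta})$ queries. Multiplying by $8r\overline T$, or by $8rT$ on $\mathcal E$, gives the query bounds. □

## C SPECTRAL-GAP ANALYSIS

*Proof of Proposition 6.* We drop the subscript $\theta$ from $\pi,\eta,\sigma,m$. An *edge* is an unordered pair of points of $\Omega_h$ at distance $h$. For $g:\Omega_h\to\mathbb R$, let $Q(g)$ be the sum of $(g(x)-g(y))^2$ over all edges.

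*Step 1: proposals along edges.* For an edge $\{x,y\}$, the displacement $z=y-x-m(x)$ lies in the support of $\nu_\theta$, because $K_\theta\ge r_\theta+1$. Using $|\mathrm{round}(u)|\le2|u|$ and Eq. (3),
$$\|z\|\le h+4\eta G_R\le5\eta G_R,\qquad \frac{\|z\|^2}{2\sigma^2}\le\frac{25}4\theta\eta G_R^2<7 .$$
Eq. (3) also gives $h\le\eta G_R\le\sigma$. The normalizing sum of $\nu_\theta$ is thus at most $(1+\sqrt{2\pi}\,\sigma/h)^d\le(4\sigma/h)^d$. In both directions along every edge,
$$q(x,y)\ge q_\star:=e^{-7}\big(h/(4\sigma)\big)^d .$$

*Step 2: paths.* Let $\varphi(t)=\max\{t^2,(t+h)^2\}$ and $\Phi(x)=\sum_i\varphi(x_i)$. The function $\varphi$ is convex, and $C_x\subseteq B(0,\rho)$ exactly when $\Phi(x)\le\rho^2$.

Given $x,y\in\Omega_h$, move one coordinate at a time from $x_i$ to $y_i$ in steps of size $h$. Treat the coordinates with $\varphi(y_i)\le\varphi(x_i)$ first, and then the rest. By convexity, $\Phi\le\Phi(x)$ during the first phase and $\Phi\le\Phi(y)$ during the second. So the path stays in $\Omega_h$. It has $\|x-y\|_1/h\le2\sqrt d\,R/h$ edges.

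Fix an edge in direction $i$, and suppose the path from $x$ to $y$ uses it. For $k\ne i$, the $k$th coordinate of the edge is one of $x_k,y_k$. Let $w_k$ be the other one, and put $w_i=x_i$. Then $\Phi(w)\le\Phi(x)+\Phi(y)\le2R^2$, so Eq. (1) leaves at most $2^{d/2+1}N$ choices of $w$.

The pair $(x,y)$ is determined by $w$, by $y_i$, and by $d-1$ bits telling whether $w_k=x_k$. There are at most $2R/h$ values of $y_i$. Hence at most $2^{3d/2}(2R/h)N\le3^d(2R/h)N$ paths use the edge. Applying Cauchy–Schwarz along each path and summing,
$$\sum_{x,y\in\Omega_h}\big(g(x)-g(y)\big)^2\le4\sqrt d\,3^d(R/h)^2N\,Q(g). \tag{9}$$

*Step 3: the gap.* The variational formula for the gap, with Eqs. (4) and (9), gives
$$\delta_\theta=\min_{g\text{ nonconstant}}\frac{\sum_{x,y}\pi(x)P_\theta(x,y)(g(x)-g(y))^2}{\sum_{x,y}\pi(x)\pi(y)(g(x)-g(y))^2}\ \ge\ \frac{\pi_{\min}}{N\pi_{\max}^2}\cdot\frac{q_\star h^2}{4\sqrt d\,3^dR^2}.$$
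We have $N\pi_{\max}\le\pi_{\max}/\pi_{\min}\le e^{\theta\widehat D_R}$ and $4<e^2$, which proves the first inequality of Eq. (7). The second follows from $\theta\le\beta$ and from $\sigma\le R/\sqrt d$, which is part of Eq. (3). □

## D PROOFS FOR THE SAMPLING-TO-OPTIMIZATION REDUCTION

*Proof of Lemma 7.* Let $x^\star$ minimize $f$ on $\Omega$, and put $\rho=3\bar\varepsilon/(8G_R)$. Since $\bar\varepsilon<2RG_R$, we have $\rho<R$. By convexity, the ball $x^\star+(\rho/R)(\Omega-x^\star)$ lies in $\Omega$. It has radius $\rho$ and contains $x^\star$, so $H\le2\rho G_R=3\bar\varepsilon/4$ on it. As $\rho-\sqrt d\,h\ge\bar\varepsilon/(8G_R)$, Eq. (1) gives
$$\pi_0\big(H\le\tfrac34\bar\varepsilon\big)\ge\Big(\frac{\bar\varepsilon}{8RG_R}\Big)^d. \tag{10}$$
Consequently,
$$\pi_\beta(H>\bar\varepsilon)\le\frac{e^{-\beta\bar\varepsilon}}{\mathbb E_{\pi_0}e^{-\beta H}}\le e^{-\beta\bar\varepsilon/4}\Big(\frac{8RG_R}{\bar\varepsilon}\Big)^d=\frac{p_f}2. \qquad\square$$

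*Proof of Theorem 8.* By Assumption 2, $H(x)\le\bar\varepsilon$ implies $f(x)\le f^\star+\varepsilon$. If $\widehat D_R\le\bar\varepsilon$, this applies to all of $\Omega$. Otherwise, apply Theorem 5 with $\zeta=p_f/8$. It supplies the query bounds and the event $\mathcal E$. By Lemma 7,
$$\Pr[H(\widehat x)>\bar\varepsilon]\le p_f/2+p_f/8<p_f .$$
Proposition 6 shows that $\delta_\star$ satisfies Eq. (5). □

## E THE ORIGINAL OVERLAP-SEARCH PROCEDURE

The same lemmas give the guarantee for the annealing procedures of the source paper. Those procedures are built from two published subroutines. Given one copy of $|\psi_i\rangle$, each subroutine uses $O(\log(1/\kappa))$ controlled reflections or selective phase shifts about $|\psi_i\rangle$ and $|\psi_j\rangle$.

- The first estimates $p_{ij}$ to a fixed additive accuracy and restores $|\psi_i\rangle$, except with probability $\kappa$ (Harrow and Wei, 2020, Theorem 6).
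- The second produces $|\psi_j\rangle$ to error $\kappa$, provided $p_{ij}$ is at least a fixed positive constant (Wocjan and Abeyesinghe, 2008).

A reflection or phase shift consists of the circuit of Lemma 4, a phase on its output qubit, and the inverse circuit. Lemma 1 gives $p_{i,i+1}\ge e^{-1/2}$, so $K$ calls to the second subroutine traverse the explicit schedule.

Algorithm 1 of the source paper binary-searches for the next index. It estimates overlaps to accuracy $e^{-4}/4$ and accepts estimates of at least $3e^{-4}/4$. When all estimates are accurate, the index following the current one is always accepted. The algorithm then visits indices $0=i_0<\dots<i_\ell=K$ with consecutive squared overlaps at least $e^{-4}/2$.

For $k\le\ell-2$, the search from $i_k$ rejected $i_{k+1}+1$. The corresponding squared overlap is below $e^{-4}$, so Lemma 1 gives $a_{i_k,\,i_{k+1}+1}>4$. The intervals $[i_k,i_{k+1}+1]$ with $k$ even have disjoint interiors, as do those with $k$ odd. Over each of these two families, Cauchy–Schwarz gives
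$$\sum\sqrt{a_{ij}}\le\Big(\tfrac12\sum(\beta_j-\beta_i)\cdot\sum\big(\mu(\beta_i)-\mu(\beta_j)\big)\Big)^{1/2}\le\sqrt{A/2}.$$
Hence $\ell\le1+\sqrt{A/2}$, and the algorithm makes $O((1+\sqrt A)\log K)$ subroutine calls. This is within its preset cap of $\widetilde O(1+\sqrt{\beta\widehat D_R})$ calls, which bounds the worst case.

Choose the subroutine and circuit errors so that their sum over the maximum number of calls is at most $p_f/8$. This costs only logarithmic factors. Lemmas 4 and 7 then give the query bounds and success probability of Theorem 8 for the original procedures, up to logarithmic factors.
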